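# Bound Entanglement Can Raise Classical Capacity from Nearly Zero to Nearly log d

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the output dimension $d$, the largest increase in the classical capacity of a memoryless quantum channel that a preshared state with positive partial transpose (PPT) can produce. For every $\varepsilon>0$ we construct a $6\times3$ PPT state and channels of arbitrarily large output dimension $d$ with two properties. The unassisted capacity is polynomially small in $d$, and $O_\varepsilon(\log d)$ copies of the state per channel use achieve the rate $(1-\varepsilon)\log d$. No PPT state can achieve more than $\log d$, and on these channels even unlimited maximal entanglement achieves at most $(1+\varepsilon)\log d$. We also show that every capacity gain can be amplified. If a finite-dimensional state increases the capacity of some channel, then $n$ copies per use achieve a rate linear in $n$ on suitable channels whose unassisted capacity is exponentially small in $n$. As an example, we give a two-qutrit PPT state that increases the capacity of a channel, which answers a question of Wang.

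## I. Introduction

The capacity of a noisy channel is the largest rate at which it can carry messages reliably. Shannon [1] expressed the capacity of a classical channel by a single-letter formula. For a quantum channel, the Holevo–Schumacher–Westmoreland (HSW) theorem [2], [3] identifies the classical capacity with the regularized Holevo information. The regularization is necessary, because entangled inputs can help [4].

Entanglement between the sender and the receiver can help as well. It doubles the capacity of a noiseless qubit channel [5]. When it is pure and unlimited, the capacity of any channel becomes its quantum mutual information [6].

Limited or noisy entanglement is harder to analyze. Shor [7] treated a limited supply of ebits, and Zhuang et al. [8] treated noisy assistance with separable encoding. Wang and Hayashi [9] derived a capacity formula for encodings built from local operations and permutations (see also [10]). Their formula interpolates between the Holevo information and the mutual information. They asked how far above the lower endpoint a given state can bring the rate, and they bounded this gain by the discord of formation.

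The question is sharpest for PPT states, from which no ebits can be distilled [11]. Horodecki et al. [12] proved that such states do not help a noiseless channel. Bäuml et al. [13] asked whether every entangled state, including the bound entangled ones, helps some noisy channel. Wang [14] recently showed that the answer is no, and characterized the states that do help. He also found a $4\times6$ PPT state that helps, with a certified capacity ratio of $1+1/6000$ in a regime where both rates vanish. He left the case of two qutrits open.

In this work we show that bound entanglement can cover almost the whole distance between the two endpoints, and we find the largest gain it can give. For finite-dimensional memoryless channels without feedback, we prove the following.

1. There are channels of large output dimension $d$ whose unassisted capacity is nearly zero, while their PPT-assisted and entanglement-assisted capacities both lie within $\varepsilon\log d$ of $\log d$ (Theorem 11). The largest gain from PPT states is therefore $(1-o(1))\log d$ (Corollary 12).
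2. If a state increases the capacity of some channel, its tensor powers give unbounded rates on suitable channels of vanishing capacity (Theorem 13).
3. A PPT state of two qutrits increases the capacity of an entanglement-breaking channel (Proposition 14).

*Notation.* All systems are finite dimensional, $\log$ has base 2, and identity maps are left implicit. We write $\pi$ for the maximally mixed state, $\|\cdot\|_\alpha$ for the Schatten norm, and $\langle X\rangle_\psi:=\langle\psi|X|\psi\rangle$. The entropy is $H$, and $H(B|R):=H(BR)-H(R)$. The Rényi entropy $H_\alpha(\omega):=(1-\alpha)^{-1}\log\operatorname{Tr}\omega^\alpha$ is nonincreasing in $\alpha$. On a fixed system it tends uniformly to $H$ as $\alpha\to1$. For $\alpha>1$ we put $\beta:=1-1/\alpha$, so that $\|\omega\|_\alpha=2^{-\beta H_\alpha(\omega)}$. The Weyl operators on $\mathbb C^d$ are $W_v$, $v\in\mathbb Z_d^2$. On a space with basis $|0\rangle,\dots,|m\rangle$ we put $\Pi:=\mathbb 1-|0\rangle\langle0|$. Alice and Bob hold the parts $E_A$ and $E_B$ of the preshared state.

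*Outline.* Section II collects the information quantities and an upper bound. Section III presents the bound entangled states, and Section IV the channels that exploit them. Section V proves the main results and compares them with earlier work. Section VI gives small examples, and Section VII lists open problems.

## II. Information of a quantum channel

Let $\mathcal N_{A\to B}$ be a channel with Holevo information $\chi(\mathcal N)$. Its unassisted capacity is $C(\mathcal N)=\sup_k\chi(\mathcal N^{\otimes k})/k$ [2], [3]. Its capacity with unlimited entanglement is $I(\mathcal N)=\max_{\xi_{AR}}I(R{:}B)_{\mathcal N(\xi)}$ [6].

Let $C_\rho(\mathcal N)$ be the capacity when one copy of $\rho_{E_AE_B}$ is supplied per channel use and arbitrary joint encodings are allowed. As in [9], let $\chi_\rho(\mathcal N)$ be the maximum of $I(X{:}BE_B)$ over ensembles of encoding channels $\mathcal E^x_{E_A\to A}$. By the HSW theorem,

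$$\chi(\mathcal N)\le\chi_\rho(\mathcal N)\le C_\rho(\mathcal N)\le I(\mathcal N).\tag{1}$$

All our lower bounds concern $\chi_\rho$, so they also hold for the restricted encodings of [9].

For a channel $\mathcal C_{E_A\to B}$ with $d=\dim B$, define

$$H_{\min}(\mathcal C):=\min_\xi H(\mathcal C(\xi)),\qquad H_{\rm cb}(\mathcal C):=\inf_{\xi_{E_AR}}H(B|R)_{\mathcal C(\xi)}.$$

Its *Weyl extension* [15], [13] has input $E_A\otimes\mathbb C^{d^2}$ and acts as

$$\widehat{\mathcal C}(X):=\sum_vW_v\,\mathcal C(\langle v|X|v\rangle)\,W_v^\dagger.\tag{2}$$

It is entanglement breaking whenever $\mathcal C$ is. The following properties are standard.

**Proposition 1.** *For every $k\ge1$ and every state $\rho_{E_AE_B}$,*

$$\chi(\widehat{\mathcal C}^{\otimes k})=k\log d-H_{\min}(\mathcal C^{\otimes k}),\tag{3}$$

$$\chi_\rho(\widehat{\mathcal C})\ge\log d-H(B|E_B)_{\mathcal C(\rho)},\tag{4}$$

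$$I(\widehat{\mathcal C})\le\log d-H_{\rm cb}(\mathcal C).\tag{5}$$

*Proof.* Every output of $\widehat{\mathcal C}^{\otimes k}$, with or without a reference system, is a mixture of Weyl rotations of outputs of $\mathcal C^{\otimes k}$. Concavity of the entropy and of the conditional entropy gives "$\le$" in (3) and (5). Uniformly random labels $v$ make the average output $\pi^{\otimes k}$, or $\pi\otimes\rho_{E_B}$ in the assisted case. This gives "$\ge$" in (3) and (4). ∎

### Upper bound

The argument of [12] limits what PPT states can do.

**Proposition 2.** *If $\rho$ is PPT and $\mathcal N$ has output dimension $d$, then $C_\rho(\mathcal N)\le\log d$.*

*Proof.* For each message, Bob's state $\omega$ on $B^nE_B^n$ is PPT. The reduction criterion gives $\omega\le\mathbb 1\otimes\omega_{E_B^n}$, so $H(B^n|E_B^n)_\omega\ge0$. The message $X$ is independent of $E_B^n$, and hence

$$I(X{:}B^nE_B^n)\le H(B^n)-H(B^n|XE_B^n)\le n\log d.$$

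Fano's inequality completes the proof. ∎

## III. Prediction using bound entangled states

We compare the quantum fluctuations of a family of Alice's operators with the error Bob makes in predicting them.

**Definition 3 (Uncertainty and prediction error).** Let $\mathbf a=(a_1,\dots,a_m)$ be operators on $E_A$, not necessarily Hermitian, and let $S:=\sum_ia_i^\dagger a_i$. The family is *normalized* if $S=\mathbb 1$. Define

$$\mathrm U(\mathbf a):=\min_{\|\psi\|=1}\Big\{\langle S\rangle_\psi-\sum_i|\langle a_i\rangle_\psi|^2\Big\},\tag{6}$$

$$\mathrm{Err}(\mathbf a|\rho):=\min_{b_1,\dots,b_m}\sum_i\big\|(a_i\otimes\mathbb 1-\mathbb 1\otimes b_i)\sqrt\rho\,\big\|_2^2,\tag{7}$$

where the $b_i$ range over all operators on $E_B$.

For a product unit vector we have $\|(a_i-b_i)\psi\otimes\phi\|\ge\|(a_i-\langle b_i\rangle_\phi)\psi\|\ge\|(a_i-\langle a_i\rangle_\psi)\psi\|$. Separable states therefore satisfy $\mathrm{Err}\ge\mathrm U$. This is a local uncertainty relation in the spirit of [16]. PPT states violate it by an arbitrarily large factor, even in fixed dimension. The proof is in Appendix A.

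**Proposition 4.** *For each $q\in(0,1)$ there is a pair $\mathbf a^q$ of operators on $\mathbb C^6$ with the following properties.*

1. *$\mathrm U(\mathbf a^q)\ge2q^2(1-q^2)$.*
2. *Some PPT state $\rho$ on $\mathbb C^6\otimes\mathbb C^3$ satisfies $\mathrm{Err}(\mathbf a^q|\rho)\le25q^3$.*
3. *For $q=1/10$, some PPT state $\rho$ supported on $\mathbb C^3\otimes\mathbb C^3$ satisfies $\mathrm{Err}(\mathbf a^q|\rho)\le0.019<0.0198\le\mathrm U(\mathbf a^q)$.*

*Both states have $\rho_{E_B}>0$.*

The construction comes from two bosonic modes with annihilation operators $z_1,z_2$. The operators $c_1=z_1+z_2^\dagger$ and $c_2=z_2-z_1^\dagger$ do not commute with each other, which forces uncertainty. Each of them commutes with both adjoints, which makes the block matrix $[c_\mu c_\nu^\dagger]$, with $c_0=\mathbb 1$, a PPT operator. We truncate this structure at one or two excitations.

## IV. Classical communication using jump channels

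A normalized family $(K_\mu)$ defines two complementary channels,

$$\mathcal M(X)=\sum_{\mu,\nu}\operatorname{Tr}[K_\mu XK_\nu^\dagger]\,|\mu\rangle\langle\nu|,\qquad\mathcal L(X)=\sum_\mu K_\mu XK_\mu^\dagger.\tag{8}$$

We call $\mathcal M$ the *label channel* of the family. It satisfies

$$H_{\rm cb}(\mathcal M)\ge-\log\|\mathcal L(\mathbb 1)\|_\infty.\tag{9}$$

To see this, note that by strong subadditivity we may assume that $R$ purifies the input $\xi$. Then $H(B|R)=H(\mathcal L(\xi))-H(\xi)$, and (9) follows from the data-processing inequality $D(\mathcal L(\xi)\|\mathcal L(\mathbb 1))\le D(\xi\|\mathbb 1)$.

*Jump channels.* Fix a nonzero family $\mathbf a$ and a state $\rho$ with $\rho_{E_B}>0$. For small $\delta>0$, the *jump channel* $\mathcal M$ of $\mathbf a$ is the label channel of

$$K_0=\sqrt{\mathbb 1-\delta S},\qquad K_i=\sqrt\delta\,a_i\quad(1\le i\le m).$$

We abbreviate

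$$u:=\mathrm U(\mathbf a),\qquad\eta:=\mathrm{Err}(\mathbf a|\rho),\qquad\theta:=\delta\log(1/\delta).$$

In this section $O(\cdot)$ refers to $\delta\to0$, with constants that depend only on $\mathbf a$ and $\rho$. The next lemma, proved in Appendix B, turns $u$ and $\eta$ into entropies.

**Lemma 5.** *The jump channel satisfies*

$$\max_\xi\operatorname{Tr}[\mathcal M(\xi)^2]\le1-2u\delta+O(\delta^2),\tag{10}$$

$$H_{\min}(\mathcal M)\ge u\theta-O(\delta),\tag{11}$$

$$H(B|E_B)_{\mathcal M(\rho)}\le\eta\theta+O(\delta),\tag{12}$$

$$H_{\rm cb}(\mathcal M)\ge-O(\delta).\tag{13}$$

*Noisy jump channels.* We must also control inputs that are entangled across channel uses. To do so, we add noise that breaks entanglement and whose contribution to the entropy is known up to $O(\delta)$. Let $Z$ be the cyclic shift of the basis $|0\rangle,\dots,|m\rangle$. For a constant $L$, put

$$\widetilde{\mathcal M}(X):=\sum_{j=0}^mp_jZ^j\mathcal M(X)Z^{-j},\qquad p:=(1-mL\delta,L\delta,\dots,L\delta).\tag{14}$$

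**Lemma 6.** *There is an $L$, depending only on $\mathbf a$, such that $\widetilde{\mathcal M}$ is entanglement breaking for all small $\delta$. Moreover, every input $\xi_{E_AR}$ satisfies*

$$H(p)-O(\delta)\le H(B|R)_{\widetilde{\mathcal M}(\xi)}-H(B|R)_{\mathcal M(\xi)}\le H(p).\tag{15}$$

The proof is in Appendix C. Subtracting the entropy of the noise gives bounds on all tensor powers of $\mathcal M$ itself.

**Lemma 7.** *For each small $\delta$ there is an $\alpha\in(1,2]$ such that, for all $n$ and all states $\xi$ on $E_A^n$,*

$$\operatorname{Tr}[\mathcal M^{\otimes n}(\xi)^2]\le\big(1-2u\delta+O(\delta^{3/2})\big)^n,\tag{16}$$

$$H_\alpha(\mathcal M^{\otimes n}(\xi))\ge n\big(u\theta-O(\delta)\big).\tag{17}$$

*Proof.* Let $\alpha>1$. Positive operators satisfy $\operatorname{Tr}(\sum_jX_j)^\alpha\ge\sum_j\operatorname{Tr}X_j^\alpha$. King's theorem [17] states that the maximal output $\alpha$-norm of an entanglement-breaking channel is multiplicative under tensor products. Together they give

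$$\Big(\sum_jp_j^\alpha\Big)^n\operatorname{Tr}[\mathcal M^{\otimes n}(\xi)^\alpha]\le\operatorname{Tr}[\widetilde{\mathcal M}^{\otimes n}(\xi)^\alpha]\le\Big(\max_\tau\operatorname{Tr}[\widetilde{\mathcal M}(\tau)^\alpha]\Big)^n.\tag{18}$$

Since $\mathcal M(\tau)=|0\rangle\langle0|+O(\sqrt\delta)$, expanding the square gives

$$\operatorname{Tr}[\widetilde{\mathcal M}(\tau)^2]=p_0^2\operatorname{Tr}[\mathcal M(\tau)^2]+O(\delta^{3/2}).$$

Thus (10) and (18) with $\alpha=2$ prove (16).

For general $\alpha$, (18) reads

$$H_\alpha(\mathcal M^{\otimes n}(\xi))\ge n\Big[\min_\tau H_\alpha(\widetilde{\mathcal M}(\tau))-H_\alpha(p)\Big].$$

As $\alpha\downarrow1$, the bracket tends to $H_{\min}(\widetilde{\mathcal M})-H(p)$. This limit is at least $u\theta-O(\delta)$ by (11) and (15). Choosing $\alpha$ so that the bracket is within $\delta$ of its limit proves (17). ∎

We now use many weak jumps to turn the large ratio $u/\eta$ of Proposition 4 into nearly extreme values of both quantities.

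**Proposition 8.** *For every $\varepsilon\in(0,1)$ there are a PPT state $\rho$ on $\mathbb C^6\otimes\mathbb C^3$ with $\rho_{E_B}>0$, an integer $\ell$, and a normalized family $\mathbf a'$ on $E_A^\ell$ such that*

$$\mathrm U(\mathbf a')\ge1-\varepsilon,\qquad\mathrm{Err}(\mathbf a'|\rho^{\otimes\ell})\le\varepsilon.$$

*Proof.* Take $\mathbf a=\mathbf a^q$ and $\rho$ from Proposition 4(2), and put $T:=u^{-1}\ln(2/\varepsilon)$. Since $\eta/u\to0$ as $q\to0$, we can fix $q$ so that $T\eta\le\varepsilon/2$. Let $\ell:=\lceil T/\delta\rceil$. Let $\mathbf a'$ consist of all products $K_{\boldsymbol\mu}=K_{\mu_1}\otimes\dots\otimes K_{\mu_\ell}$. This family is normalized.

On a pure input, complementary channels have outputs with the same nonzero spectrum. Hence (16) gives

$$\sum_{\boldsymbol\mu}|\langle K_{\boldsymbol\mu}\rangle_\psi|^2=\langle\psi|\mathcal L^{\otimes\ell}(\psi)|\psi\rangle\le\|\mathcal M^{\otimes\ell}(\psi)\|_2\le\big(1-2u\delta+O(\delta^{3/2})\big)^{\ell/2}.$$

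The last expression tends to $e^{-uT}=\varepsilon/2$ as $\delta\to0$.

Next let $b_i$ attain (7), and consider the Hilbert–Schmidt vectors

$$x:=\bigoplus_\mu K_\mu\sqrt\rho,\qquad y:=\sqrt\rho\,\oplus\bigoplus_i\sqrt\delta\,b_i\sqrt\rho.$$

We have $\|x\|_2=1$ and $\|x-y\|_2^2=\delta\eta+O(\delta^2)$. With $f:=|\langle x,y\rangle|^2/\|y\|_2^2$, the squared distance from $x$ to the line $\mathbb Cy$ is $1-f\le\delta\eta+O(\delta^2)$. The squared distance from $x^{\otimes\ell}$ to $\mathbb Cy^{\otimes\ell}$ is $1-f^\ell\le\ell(1-f)$.

Each component of a multiple of $y^{\otimes\ell}$ is an operator on $E_B^\ell$ applied to $\sqrt\rho^{\otimes\ell}$. Therefore

$$\mathrm{Err}(\mathbf a'|\rho^{\otimes\ell})\le\ell\big(\delta\eta+O(\delta^2)\big),$$

and the right side tends to $T\eta\le\varepsilon/2$. Both claims hold for small $\delta$. ∎

## V. The capacity gain

The main theorem follows from two lemmas. The first removes the unassisted capacity of a channel while keeping almost all of its entropy gap.

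**Lemma 9 (Removal of the unassisted capacity).** *Let $\mathcal C_{E_A\to B}$ have output dimension $d$, and let $\alpha\in(1,2]$. Suppose that $H_\alpha(\mathcal C^{\otimes j}(\xi))\ge js$ for all $j$ and $\xi$. Then for every $g\ge0$ there is a channel $\mathcal N$ from $E_A\otimes\mathbb C^{d^2}$ to $B$ such that*

$$C(\mathcal N)\le\frac3\beta\big(8\ln(2d)\,2^{-g}\big)^\beta,\tag{19}$$

$$\chi_\rho(\mathcal N)\ge s-H(B|E_B)_{\mathcal C(\rho)}-g-1\quad\text{for every }\rho,\tag{20}$$

$$I(\mathcal N)\le\log d-H_{\rm cb}(\mathcal C).\tag{21}$$

The second lemma supplies an almost maximal gap.

**Lemma 10 (Achievability).** *Let $\varepsilon\in(0,1/9)$. There are a PPT state $\rho$ on $\mathbb C^6\otimes\mathbb C^3$, an integer $k$, an $\alpha\in(1,2]$, and channels $\mathcal C_r$ on $E_A^{kr}$ with output dimensions $d_r$, such that $r^{-1}\log d_r$ has a positive finite limit and, for all large $r$,*

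$$H_\alpha(\mathcal C_r^{\otimes j}(\xi))\ge j(1-4\varepsilon)\log d_r\quad\text{for all }j,\xi,\tag{22}$$

$$H(B|E_B^{kr})_{\mathcal C_r(\rho^{\otimes kr})}\le3\varepsilon\log d_r,\tag{23}$$

$$H_{\rm cb}(\mathcal C_r)\ge-\varepsilon\log d_r.\tag{24}$$

**Theorem 11.** *For every $\varepsilon\in(0,1)$ there are a PPT state $\rho$ on $\mathbb C^6\otimes\mathbb C^3$, an integer $k$, a constant $\gamma>0$, and channels $\mathcal N_r$ with output dimension $d_r=2^{\Theta(r)}$ and input dimension $6^{kr}d_r^2$, such that for all large $r$*

$$C(\mathcal N_r)\le d_r^{-\gamma},\qquad(1-\varepsilon)\log d_r\le\chi_{\rho^{\otimes kr}}(\mathcal N_r)\le I(\mathcal N_r)\le(1+\varepsilon)\log d_r.$$

*Proof.* Use Lemma 10 with $\varepsilon'=\varepsilon/9$. Apply Lemma 9 to $\mathcal C_r$ with $s=(1-4\varepsilon')\log d_r$ and $g=\varepsilon'\log d_r$. For large $r$, (19) gives the first claim with $\gamma=\beta\varepsilon'/2$. By (20) and (23), the assisted rate is at least $(1-8\varepsilon')\log d_r-1$. The last claim follows from (21) and (24). ∎

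**Corollary 12.** *Let $\Gamma(d)$ be the supremum of $C_\rho(\mathcal N)-C(\mathcal N)$ over all PPT states $\rho$ and all channels of output dimension at most $d$. Then $\Gamma(d)/\log d\to1$.*

*Proof.* Combine Proposition 2 with Theorem 11, and note that $\log d_{r+1}/\log d_r\to1$ by Lemma 10. ∎

Lemma 9 also shows that no state has only a marginal advantage.

**Theorem 13.** *Let $\rho$ be any bipartite state such that $C_\rho(\mathcal N)>C(\mathcal N)$ for some channel $\mathcal N$. Then there are $c>0$ and channels $\mathcal N_n$, with input and output dimensions $2^{O(n)}$, such that for all large $n$*

$$C(\mathcal N_n)\le2^{-cn},\qquad\chi_{\rho^{\otimes n}}(\mathcal N_n)\ge cn.$$

### A. Achievability

We prove Lemma 10 by conditioning a block of jump channels on the number of jumps.

*Choice of parameters.* Take $\rho$, $\ell$ and $\mathbf a'=(a_1,\dots,a_m)$ from Proposition 8, and put $D:=6^\ell$. Let $\mathcal M$ be the jump channel of $\mathbf a'$ with $\delta=1/M$, where $M$ is an integer. Put $\omega:=\mathcal M(\rho^{\otimes\ell})$. By (12) and (17), we can fix a large $M$ and then $\alpha\in(1,2]$ so that

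$$H_\alpha(\mathcal M^{\otimes n}(\xi))\ge(1-2\varepsilon)n\theta\quad\text{for all }n,\xi,\qquad H(B|E_B^\ell)_\omega\le2\varepsilon\theta,\tag{25}$$

and also $\max\{\log(em),\log D\}\le\varepsilon\log M$.

*The channel.* Put $n:=Mr$ and $k:=\ell M$, so that $n\theta=r\log M$. Let $P$ project onto the span of the strings in $\{0,\dots,m\}^n$ with exactly $r$ nonzero symbols. Its rank is $d_r=\binom nrm^r$, and $r^{-1}\log d_r$ converges by Stirling's formula. Since $M^r\le\binom nr\le(eM)^r$,

$$n\theta\le\log d_r\le(1+\varepsilon)n\theta.\tag{26}$$

Set $a_0:=\mathbb 1$. The operators $\binom nr^{-1/2}a_{\mu_1}\otimes\dots\otimes a_{\mu_n}$, indexed by these strings, form a normalized family because $S=\mathbb 1$. Let $\mathcal C_r$ be its label channel. Since $K_0=\sqrt{1-\delta}\,\mathbb 1$, we have

$$\mathcal C_r(X)=\frac{P\,\mathcal M^{\otimes n}(X)\,P}{\nu},\qquad\nu:=\binom nr\delta^r(1-\delta)^{n-r}\ge\frac1{n+1}.\tag{27}$$

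The last inequality holds because $r=n\delta$ is the mode of the binomial distribution.

*Proof of (22).* Compression by a projector does not increase a Schatten norm. By (25) and (27),

$$H_\alpha(\mathcal C_r^{\otimes j}(\xi))\ge j\big[(1-2\varepsilon)n\theta-\beta^{-1}\log(n+1)\big].$$

For large $r$ the bracket exceeds $(1-3\varepsilon)n\theta$. By (26), this is at least $(1-4\varepsilon)\log d_r$.

*Proof of (23).* For $0<t<1$, eigenvalue interlacing gives $\operatorname{Tr}(P\omega^{\otimes n}P)^t\le(\operatorname{Tr}\omega^t)^n$. Hence the joint output state satisfies

$$H\big(\mathcal C_r(\rho^{\otimes kr})\big)\le H_t\big(\mathcal C_r(\rho^{\otimes kr})\big)\le nH_t(\omega)+\frac t{1-t}\log(n+1).$$

As $t$ can be arbitrarily close to 1, this entropy is at most $nH(\omega)+o(n)$. Bob's marginal remains $\rho_{E_B}^{\otimes kr}$, because $\mathcal C_r$ preserves the trace. The conditional entropy is thus at most $2\varepsilon n\theta+o(n)$, and (26) gives (23).

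*Proof of (24).* The positive operator $\sum_{i\ge1}a_ia_i^\dagger$ has trace $D$, so its norm is at most $D$. The complement of $\mathcal C_r$ therefore maps $\mathbb 1$ to an operator of norm at most $D^r$. By (9) and (26),

$$H_{\rm cb}(\mathcal C_r)\ge-r\log D\ge-\varepsilon n\theta\ge-\varepsilon\log d_r.\qquad∎$$

### B. Removal of the unassisted capacity

We prove Lemma 9 by following $\mathcal C$ with a mixture of Weyl rotations. Put

$$J:=\lceil d\,2^{g-s}\rceil,\qquad\lambda^2:=8\ln(2d)/J.$$

Since $s\le\log d$, we have $\log J\le\log d+g-s+1$. Draw $v_1,\dots,v_J$ independently and uniformly from $\mathbb Z_d^2$, and let

$$\mathcal T(X):=\frac1J\sum_{i=1}^JW_{v_i}XW_{v_i}^\dagger.$$

Each $W_v$ is an eigenvector of $\mathcal T$. For $v\ne0$, its eigenvalue is an average of $J$ independent phases of mean zero. By Hoeffding's inequality for the real and imaginary parts, its modulus exceeds $\lambda$ with probability at most $4e^{-J\lambda^2/4}=d^{-2}$. We can thus fix $v_1,\dots,v_J$ so that all $d^2-1$ of these eigenvalues have modulus at most $\lambda$.

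Let $\mathcal N$ be the Weyl extension of $\mathcal T\circ\mathcal C$. A mixture of $J$ unitaries on $B$ raises any conditional entropy $H(B|R)$ by an amount between $0$ and $\log J$. Hence (4) gives (20), and (5) gives (21).

To prove (19), write $\mathcal T=\mathcal T_0+\mathcal T_1$ with $\mathcal T_0(X):=\operatorname{Tr}[X]\,\pi$. The map $\mathcal T_1^{\otimes j}$ is a signed sum of $2^j$ channels, so its $1\to1$ norm is at most $2^j$. It is diagonal in the orthogonal Weyl basis, so its $2\to2$ norm is at most $\lambda^j$. Riesz–Thorin interpolation for Schatten classes, with $1/\alpha=(1-2\beta)+2\beta/2$, yields

$$\|\mathcal T_1^{\otimes j}\|_{\alpha\to\alpha}\le(2\lambda^{2\beta})^j.$$

Let $\xi$ be any input to $j$ uses, with marginals $\xi_Q$ for $Q\subseteq\{1,\dots,j\}$. Then

$$(\mathcal T\circ\mathcal C)^{\otimes j}(\xi)=\sum_Q\pi^{\otimes Q^c}\otimes\mathcal T_1^{\otimes Q}\big(\mathcal C^{\otimes Q}(\xi_Q)\big).$$

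We have $\|\pi\|_\alpha=d^{-\beta}$, and by hypothesis $\|\mathcal C^{\otimes Q}(\xi_Q)\|_\alpha\le2^{-\beta s|Q|}$. The triangle inequality gives

$$\|(\mathcal T\circ\mathcal C)^{\otimes j}(\xi)\|_\alpha\le d^{-\beta j}(1+\zeta)^j,\qquad\zeta:=2(\lambda^2d\,2^{-s})^\beta\le2\big(8\ln(2d)\,2^{-g}\big)^\beta.$$

Since $H\ge H_\alpha$, (3) implies $\chi(\mathcal N^{\otimes j})\le j\beta^{-1}\log(1+\zeta)$ for every $j$. Finally $\log(1+\zeta)\le3\zeta/2$, which proves (19). ∎

### C. Amplification of an arbitrary gain

We prove Theorem 13 using three known results. None of them is needed for Theorem 11.

- **(a)** [14, Theorem 2]. If $\rho$ increases the capacity of some channel, then there is a channel $\mathcal K_{E_A\to B}$ with $H(B|E_B)_{\mathcal K(\rho)}<H_{\min}(\mathcal K)$.
- **(b)** [18, Theorem 1.1]. For a channel $\mathcal N$, define $\mathcal Z_\lambda[\mathcal N](\xi):=\lambda|0\rangle\langle0|\otimes\mathcal N(\xi)+(1-\lambda)|1\rangle\langle1|\otimes\pi$. Then $C(\mathcal Z_\lambda[\mathcal N])\le\lambda\chi(\mathcal N)+o(\lambda)$ as $\lambda\to0$.
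- **(c)** [19, Theorem 4]. Let $\chi_\alpha(\mathcal N)$ be the supremum, over input ensembles, of $\inf_\sigma\widetilde D_\alpha(\omega_{XB}\|\omega_X\otimes\sigma)$, where $\widetilde D_\alpha$ is the sandwiched Rényi divergence. Then $C_\alpha(\mathcal N):=\lim_n\chi_\alpha(\mathcal N^{\otimes n})/n$ tends to $C(\mathcal N)$ as $\alpha\downarrow1$.

Take $\mathcal K$ from (a). Let $b$ be its output dimension, and put $s_0:=H(B|E_B)_{\mathcal K(\rho)}$ and $s_1:=H_{\min}(\mathcal K)>s_0$. As in [14], we use erasures to suppress superadditivity. Let $\mathcal G:=\mathcal Z_\lambda[\mathcal K]$, with output $B'$. Let $h$ be the entropy of $\operatorname{diag}(\lambda,1-\lambda)\otimes\pi$. Then

$$H(B'|E_B)_{\mathcal G(\rho)}=h-\lambda(\log b-s_0).$$

Feed any state $\xi$, together with uniformly random Weyl labels, into $\mathcal Z_\lambda[\widehat{\mathcal K}]^{\otimes n}$. The resulting ensemble has Holevo information $nh-H(\mathcal G^{\otimes n}(\xi))$. By (b) and (3),

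$$s_2:=\inf_n\frac1nH_{\min}(\mathcal G^{\otimes n})\ge h-\lambda(\log b-s_1)-o(\lambda).$$

Fix $\lambda$ so small that $s_2>H(B'|E_B)_{\mathcal G(\rho)}$. By (3), $C(\widehat{\mathcal G})=\log(2b)-s_2$.

The uniform Weyl orbit of $\omega=\mathcal G^{\otimes n}(\xi)$ is an output ensemble of $\widehat{\mathcal G}^{\otimes n}$. Undo the rotation and discard its label. Data processing then gives

$$\chi_\alpha(\widehat{\mathcal G}^{\otimes n})\ge\widetilde D_\alpha(\omega\|\pi)=n\log(2b)-H_\alpha(\omega).$$

Applying this to $\xi^{\otimes j}$ and letting $j\to\infty$ yields

$$H_\alpha(\mathcal G^{\otimes n}(\xi))\ge ns_3,\qquad s_3:=\log(2b)-C_\alpha(\widehat{\mathcal G}).$$

By (c), we can choose $\alpha\in(1,2]$ so that $\Delta:=s_3-H(B'|E_B)_{\mathcal G(\rho)}>0$. Apply Lemma 9 to $\mathcal G^{\otimes n}$ with $s=ns_3$ and $g=n\Delta/2$. The assisted rate is at least $n\Delta/2-1$, and the unassisted capacity is $O\big((n2^{-n\Delta/2})^\beta\big)$. ∎

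### D. Comparison with previous results

The closest earlier result is Wang's [14, Theorem 3]. For his PPT state and channels $\mathcal N_t$, he proves $\liminf_{t\to0}C_\rho/C>1+1/6000$, and a gain of over $0.007t$ bits for $t\le2^{-16384}$. Tensor powers multiply this gain, but they multiply the unassisted capacity and $\log d$ by the same factor. Theorem 11 gives a ratio of at least $d^\gamma$ and a gain that is optimal to leading order.

Wang's proof also extracts a least-squares quantity from the coefficient of $\delta\log(1/\delta)$. Bounds (11) and (12) are a version of that step for non-Hermitian operators. Siddhu [20] used such logarithmic singularities to study quantum capacity.

Several other ingredients have precedents. Obtaining PPT from commutation with adjoints is the mechanism behind the strong PPT states of Chruściński et al. [21]. The two-mode construction was suggested by the bound entangled Gaussian states of Werner and Wolf [22], and its qutrit truncation resembles the states of Moroder et al. [23]. Lemma 9 combines the small-bias randomizing maps of Ambainis and Smith [24] with interpolation and subset-expansion techniques from decoupling and convex splitting [25], [26].

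The new ingredients are the unbounded violation in Proposition 4, the comparison with an entanglement-breaking channel in Lemma 7, and the two successive uses of jump channels in Proposition 8 and Lemma 10.

## VI. Examples

Let $\mathbf a$ be a pair of operators, let $\rho_{E_B}>0$, and let $\mathcal N$ be the Weyl extension of the noisy jump channel (14). Its output is a qutrit. For small $\delta$ it is entanglement breaking, so $C(\mathcal N)=\chi(\mathcal N)$ by [27]. Put $h:=\log3-H(p)$. Proposition 1 and Lemmas 5 and 6 give

$$C(\mathcal N)\le h-u\theta+O(\delta),\qquad\chi_\rho(\mathcal N)\ge h-\eta\theta-O(\delta),\qquad I(\mathcal N)\le h+O(\delta).\tag{28}$$

### A. Two qutrits

The following answers the question at the end of [14].

**Proposition 14.** *There are a PPT state $\rho$ of two qutrits and an entanglement-breaking channel $\mathcal N$ with qutrit output such that $\chi_\rho(\mathcal N)>C(\mathcal N)$.*

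*Proof.* Take the pair and the state of Proposition 4(3), for which $u>\eta$. Alice embeds her qutrit in $\mathbb C^6$. By (28), the gain is at least $(u-\eta)\theta-O(\delta)$. This is positive for small $\delta$, because $\theta/\delta\to\infty$. ∎

By Theorem 13, copies of this state give unbounded rates on suitable channels of vanishing capacity.

### B. Entanglement-breaking channels

In fixed dimensions, a single copy of a PPT state can recover almost all of the benefit of unlimited entanglement. The benefit itself is small in this example.

**Proposition 15.** *For every $\varepsilon\in(0,1)$ there are a PPT state $\rho$ on $\mathbb C^6\otimes\mathbb C^3$ and an entanglement-breaking channel $\mathcal N$ from $\mathbb C^{54}$ to $\mathbb C^3$ such that*

$$\chi_\rho(\mathcal N)-C(\mathcal N)\ge(1-\varepsilon)\big(I(\mathcal N)-C(\mathcal N)\big)>0.$$

*Proof.* Choose $q$ in Proposition 4 so that $\eta<\varepsilon(u-\eta)$. By (28), for small $\delta$,

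$$\frac{I(\mathcal N)-\chi_\rho(\mathcal N)}{\chi_\rho(\mathcal N)-C(\mathcal N)}\le\frac{\eta\theta+O(\delta)}{(u-\eta)\theta-O(\delta)}<\varepsilon,$$

with positive denominators. The claim follows from (1). ∎

## VII. Conclusion

The largest gain in classical capacity that PPT states can give on channels of output dimension $d$ is $(1-o(1))\log d$. It is approached on channels of nearly zero unassisted capacity, on which bound entanglement performs almost as well as unlimited ebits. In addition, any state that helps some channel has tensor powers with an unbounded advantage on suitable channels.

Our channels are tailored to the state, and the constants are very large. In Theorem 11 the input dimension is polynomial in $d$, with an exponent that depends on $\varepsilon$. We do not know the largest PPT gain as a function of the input dimension. We also do not know whether Theorem 11 can hold for entanglement-breaking channels, or for channels with classical output.

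## Appendix A. Proof of Proposition 4

For $\kappa\in\{1,2\}$, let $\mathcal F_\kappa$ be the span of the two-mode number states $|n_1,n_2\rangle$ with $n_1+n_2\le\kappa$. Then $\mathcal F_1\subset\mathcal F_2$, and their dimensions are 3 and 6. Let $z_1,z_2$ be the annihilation operators restricted to $\mathcal F_\kappa$, with adjoints taken in $\mathcal F_\kappa$. Put $N:=z_1^\dagger z_1+z_2^\dagger z_2$. Let $P$ project onto the top level $N=\kappa$, which has dimension $\kappa+1$. Then

$$[z_1,z_2]=0,\qquad[z_i,z_j^\dagger]=\delta_{ij}(\mathbb 1-P)-z_j^\dagger z_iP,\qquad\sum_iz_iz_i^\dagger=(N+2)(\mathbb 1-P).\tag{A.1}$$

For $w>0$, define on $\mathcal F_\kappa$

$$a_1^{\kappa,w}:=z_1+wz_2^\dagger,\qquad a_2^{\kappa,w}:=z_2-wz_1^\dagger.$$

The pair in the proposition is $\mathbf a^q=(a_1,a_2):=(a_1^{2,q},a_2^{2,q})$.

*Uncertainty.* Take $\kappa=2$ and a unit vector $\psi$. The cross terms cancel in both of the following sums:

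$$S=(1+q^2)N+2q^2-4q^2P,\qquad\sum_i|\langle a_i\rangle_\psi|^2=(1+q^2)\sum_i|\langle z_i\rangle_\psi|^2.$$

Put $x:=\langle P\rangle_\psi$. Since $z_i=(\mathbb 1-P)z_i$, the Cauchy–Schwarz inequality gives $\sum_i|\langle z_i\rangle_\psi|^2\le(1-x)\langle N\rangle_\psi$. Also $\langle N\rangle_\psi\ge2x$. Hence

$$\langle S\rangle_\psi-\sum_i|\langle a_i\rangle_\psi|^2\ge2x^2-4q^2x+2q^2\ge2q^2-2q^4.$$

This proves part 1.

*A PPT operator.* For either value of $\kappa$, put $c_0:=\mathbb 1$ and $c_i:=a_i^{\kappa,1}$. On $\mathcal F_\kappa\otimes\mathbb C^3$ define

$$\Omega:=\sum_{\mu,\nu=0}^2c_\mu c_\nu^\dagger\otimes|\mu\rangle\langle\nu|+(\kappa+2)\,P\otimes\Pi\ \ge0.$$

By (A.1), for $i,j\in\{1,2\}$,

$$c_jc_i^\dagger-c_i^\dagger c_j=(\kappa\delta_{ij}-2z_i^\dagger z_j)P.$$

With $R:=\sum_{j=1}^2z_jP\otimes\langle j|$, the partial transpose of $\Omega$ on $\mathbb C^3$ is therefore

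$$\sum_{\mu,\nu=0}^2c_\mu^\dagger c_\nu\otimes|\mu\rangle\langle\nu|+2\big[(\kappa+1)P\otimes\Pi-R^\dagger R\big].$$

The first term is positive. The operator $RR^\dagger=\sum_jz_jPz_j^\dagger$ is $\kappa+1$ times the projector onto the level $N=\kappa-1$. Since also $R=R(P\otimes\Pi)$, the bracket is positive. Thus $\Omega$ is PPT.

The marginal of $\Omega$ on $\mathbb C^3$ dominates a positive multiple of $\Pi$ and has a positive $(0,0)$ entry. It is therefore invertible.

*The states.* For $w,t>0$, put $F:=w^{N/2}$ and $G:=|0\rangle\langle0|+t\Pi$. Let $\rho$ be the normalization of

$$(F\otimes G)\,\Omega\,(F\otimes G)=VV^\dagger+(\kappa+2)w^\kappa t^2\,P\otimes\Pi,\tag{A.2}$$

where $V:=F\otimes|0\rangle+t\sum_{j=1}^2Fc_j\otimes|j\rangle$. The filters $F$ and $G$ are local and invertible, so $\rho$ is PPT and $\rho_{E_B}>0$. The trace of (A.2) is at least $\operatorname{Tr}F^2\ge1$, so normalization does not increase the prediction error. When $\kappa=1$, we regard $\rho$ as a state on $\mathcal F_2\otimes\mathbb C^3$.

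Choose $b_i:=(\sqrt w/t)\,|0\rangle\langle i|$. Since $\sqrt w\,Fc_i=a_i^{\kappa,w}F$,

$$(a_i\otimes\mathbb 1-\mathbb 1\otimes b_i)V=(a_i-a_i^{\kappa,w})F\otimes|0\rangle+O(t).$$

For each $i$, the second term of (A.2) contributes $(\kappa+2)(\kappa+1)w^{\kappa+1}+O(t)$ to the squared error. Consequently

$$\limsup_{t\to0}\mathrm{Err}(\mathbf a^q|\rho)\le\sum_{i=1}^2\|(a_i-a_i^{\kappa,w})F\|_2^2+2(\kappa+1)(\kappa+2)w^{\kappa+1}.\tag{A.3}$$

For $\kappa=2$ and $w=q$, the right side is $24q^3$. Taking $t$ small proves part 2.

For $\kappa=1$, the vacuum contributes $2(q-w)^2$ to the sum in (A.3), and the level $N=1$ contributes $6q^2w$. With $q=1/10$ and $w=1/70$, the right side is

$$2(q-w)^2+6q^2w+12w^2=0.018.$$

Taking $t$ small proves part 3. ∎

## Appendix B. Proof of Lemma 5

*Proof of (10).* For a pure input $\psi$, the output $\omega$ has entries

$$\omega_{00}=1-\delta\langle S\rangle_\psi,\qquad\omega_{i0}=\sqrt\delta\,\langle a_i\rangle_\psi+O(\delta^{3/2}),\qquad\omega_{ij}=O(\delta)\quad(i,j\ge1).$$

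Summing the squared moduli of all entries gives (10) for pure inputs. Convexity extends it to mixed inputs.

*Proof of (11).* By (10), the largest eigenvalue of any output $\omega$ is at most $1-u\delta+O(\delta^2)$. It is also at least $\omega_{00}\ge1-\delta\|S\|_\infty$. The remaining eigenvalues thus sum to at least $u\delta-O(\delta^2)$, and each is at most $\delta\|S\|_\infty$. Their contribution to the entropy is at least $u\theta-O(\delta)$.

*Proof of (12).* Let $b_i$ attain (7), and let $V:=\sum_\mu K_\mu\otimes|\mu\rangle_B$ be the isometry that dilates $\mathcal M$. On $E_BB$ define the unitary

$$Q:=\exp\Big[\sqrt\delta\sum_i\big(b_i^\dagger\otimes|0\rangle\langle i|-b_i\otimes|i\rangle\langle0|\big)\Big].$$

Expanding in $\sqrt\delta$ gives $QV=\sum_\mu J_\mu\otimes|\mu\rangle_B$, where the operators $J_\mu$ on $E_AE_B$ satisfy

$$J_0=\mathbb 1+O(\delta),\qquad J_i=\sqrt\delta\,(a_i\otimes\mathbb 1-\mathbb 1\otimes b_i)+O(\delta).$$

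Let $\omega':=Q\,\mathcal M(\rho)\,Q^\dagger$. Its marginal on $E_B$ is

$$\omega'_{E_B}=\operatorname{Tr}_{E_A}\sum_\mu J_\mu\rho J_\mu^\dagger=\rho_{E_B}+O(\delta).$$

The entropy is smooth near the invertible state $\rho_{E_B}$, so $H(\omega'_{E_B})=H(\rho_{E_B})+O(\delta)$.

The marginal on $B$ has $x:=\operatorname{Tr}[\Pi\omega'_B]=\delta\eta+O(\delta^{3/2})$. Dephasing it gives

$$H(\omega'_B)\le x\log(1/x)+O(x)\le x\log(1/\delta)+O(\delta)=\eta\theta+O(\delta),$$

where we used $x\log(\delta/x)\le\delta$. By unitary invariance and subadditivity,

$$H(B|E_B)_{\mathcal M(\rho)}=H(\omega')-H(\rho_{E_B})\le H(\omega'_B)+O(\delta),$$

which proves (12).

*Proof of (13).* Apply (9) with $\mathcal L(\mathbb 1)=\mathbb 1+\delta\sum_i(a_ia_i^\dagger-a_i^\dagger a_i)$. ∎

## Appendix C. Proof of Lemma 6

*Entanglement breaking.* Put $G:=|0\rangle\langle0|+(L\delta)^{-1/2}\Pi$. For fixed $L$, the terms with $j\ne0$ in (14) sum to $L\delta\operatorname{Tr}[X]\,\Pi+O(\delta^{3/2})$. Hence, as $\delta\to0$, the map $X\mapsto G\widetilde{\mathcal M}(X)G$ converges to

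$$X\mapsto\operatorname{Tr}[X]\,\mathbb 1+\frac1{\sqrt L}\sum_i\big(\operatorname{Tr}[a_iX]\,|i\rangle\langle0|+\operatorname{Tr}[Xa_i^\dagger]\,|0\rangle\langle i|\big)+\frac1L\sum_{i,j}\operatorname{Tr}[a_iXa_j^\dagger]\,|i\rangle\langle j|.$$

Fix $L$ so large that the Choi operator of this limit is within Hilbert–Schmidt distance $1/2$ of the identity. For small $\delta$, the Choi operator of $G\widetilde{\mathcal M}(\cdot)G$ is then within distance 1 of the identity. Every Hermitian bipartite operator in that ball is separable [28]. Since $G$ is local and invertible, the Choi operator of $\widetilde{\mathcal M}$ is separable too.

*Proof of (15).* Let $J$ be a classical register that records the index $j$ in (14). The difference of conditional entropies in (15) equals $I(J{:}BR)$, which is at most $H(p)$.

Let $Y$ be the result of measuring $B$ in the standard basis. By data processing, $I(J{:}BR)\ge H(p)-H(J|Y)$. Before the shift, the measurement would give a nonzero result with probability at most $\delta\|S\|_\infty$, and the shift is chosen independently. Therefore

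$$\Pr[Y\ne0]=O(\delta),\qquad\Pr[J\ne0,\,Y=0]=O(\delta^2),$$

uniformly in the input. It follows that

$$H(J|Y)\le\Pr[Y\ne0]\log(m+1)+H(J|Y=0)=O(\delta).\qquad∎$$
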